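# Global Linear Convergence of AltLoRA with Momentum under Randomized Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

AltLoRA trains low-rank adapters by alternating scaled gradient steps with projected momentum. Its convergence theorem claims, without momentum, a linear rate from any initialization under restricted isometry and incoherence assumptions. However, the claim fails near rank-deficient matrices, and the earlier guarantee for the same model is local. In this work, we prove global linear convergence when the initialization and the step sizes are randomized by arbitrarily small amounts. The result covers any number of coupled adapters whose targets share a row space, every momentum coefficient, every mean step size below $2/L$, and every data matrix of full column rank. It is non-asymptotic, and its rate is independent of the target and of the starting point. This rate depends on the dimension, and it improves to an explicit dimension-free rate near the solution. We also prove almost sure recovery, up to sharp thresholds, for targets with independent row spaces and for matrix sensing.

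## 1 Introduction

Low-rank adaptation (LoRA [2]) fine-tunes a frozen weight matrix by adding a product $BA$ of two thin factors. AltLoRA, proposed by Yu, Wang, Chen and Xue [1], updates the factors in turn and projects the gradient and the momentum onto the subspace of the fixed factor. Their Theorem 7 concerns $P$ coupled adapters in the convex reformulation of a two-layer ReLU network. It asserts that the momentum-free method converges linearly, independently of the target's condition number $\kappa$, without the spectral initialization required in [3].

Two difficulties remain. First, an adapter can approach a matrix of lower rank at which the projected gradients vanish although the loss does not [6, 7]. This contradicts the asserted theorem (Section 2). Its gradient dominance lemma is imported from [4], whose revised version proves local convergence and leaves global convergence open. Second, the analysis excludes the projected momentum that distinguishes AltLoRA.

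In this paper, we address both difficulties without changing the update rule. We draw the step sizes from a short interval and perturb the initial point once. We use no damping, restarts or additive gradient noise.

**Table 1: Comparison with earlier guarantees.**

| Result | Adapters | Initialization | Data condition | Momentum | Conclusion |
|---|---|---|---|---|---|
| [3] | $P$ | spectral | RIP, incoherence | no | linear rate |
| [4] | 1 | near the target | restricted convexity and smoothness | no | linear rate |
| [5] | 1, symmetric, damped | small random | RIP constant shrinking with $\kappa$ | no | linear after a $\kappa$-dependent phase |
| [1, Theorem 7] | $P$ | any | RIP, incoherence | no | false as stated |
| Theorem 1 (random steps) | $P$ | any, perturbed | full column rank | yes | linear rate, uniform in the target |

Our contributions are the following.

- For the problem analyzed in [1], the loss after $k$ steps contracts by $e^{-\rho k}$ with probability $1-e^{-k}$. The same $\rho$ works for all targets and starting points (Theorem 1).
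- The main tool is a finite-time bound on the curvature met along the trajectory, uniform over targets and valid with momentum (Theorem 2).
- For targets with independent row spaces we find the sharp coupling threshold for almost sure recovery. For matrix sensing we reach the known sharp landscape threshold (Theorem 3).

## 2 Preliminary

Let $W=(W^1,\dots,W^P)$ with $W^i=B^iA^i\in\mathbb R^{d\times c}$ and inner dimension $r\le\min\{d,c\}$. The target $X_\star$ has blocks of rank at most $r_\star$, where $1\le r_\star\le r$. For a linear map $\mathcal A$, put
$$f(W)=\tfrac12\|\mathcal A(W-X_\star)\|^2,\qquad G=\nabla f(W),\qquad E=W-X_\star .$$

**Assumption 1.** For some $0<\mu\le L$, we have $\mu\|Z\|^2\le\|\mathcal AZ\|^2\le L\|Z\|^2$ whenever all blocks of $Z$ have rank at most $r+r_\star$.

The *network model* of [1, 3] is $\mathcal AZ=\sum_iC_iZ^i$, where $C_i$ is the data matrix masked by the $i$-th activation pattern. We allow arbitrary $C_i$. With the blocks stacked vertically, $G=HE$ for $H=[C_i^\top C_j]_{i,j}$. Assumption 1 then says $\mu I\preceq H\preceq LI$, so it holds whenever $[C_1,\dots,C_P]$ has full column rank.

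The objective analyzed in [1] uses one common target for all blocks. Its hypotheses are
$$(1-\delta)I\preceq C_i^\top C_i\preceq(1+\delta)I,\qquad \|C_i^\top C_j\|_2\le\frac{1+\delta}{P(P-1)}\quad(i\ne j).\tag{1}$$
They imply $H\succ0$ if $P=1$ or $\delta<(P-1)/(P+1)$.

Some initializations must be excluded, as in [6, Example 1.1]. Take $H=I$, $r=1$, $X_\star^i=e_1e_1^\top$, $B^i=e_2$ and $A^i=e_2^\top$. Without momentum and with steps in $(0,1)$, every $W^i$ remains a positive multiple of $e_2e_2^\top$. Thus (1) holds with $\delta=0$ and the factors keep full rank, but $f\ge P/2$ forever.

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the operator norm, and $Z^+$ for the pseudoinverse. The smallest positive singular value among the target blocks is $\sigma_\star$, taken as $\infty$ if $X_\star=0$. The tuples whose blocks all have rank $r$ form a manifold $\mathcal M$ of dimension $N=Pr(d+c-r)$. For $W\in\mathcal M$, let $P_U^i$ and $P_V^i$ project onto the column and row spaces of $W^i$, and define
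$$(\Pi^AZ)^i=P_U^iZ^i,\qquad(\Pi^BZ)^i=Z^iP_V^i,\qquad g(W)^2=\|\Pi^AG\|^2+\|\Pi^BG\|^2 .$$
The tangential part of $G$ has norm at most $g$. A subscript $k$ denotes evaluation at the iterate $W_k$.

## 3 Methodology

### 3.1 The Iteration in Weight Space

We study Algorithm 1 of [1] with unit scaling, no weight decay and momentum $\beta\in[0,1)$. At step $k$, block $i$ performs the following assignments from left to right, and the primed factor then replaces the old one:
$$\begin{aligned}
k\text{ even:}&\quad M^A\leftarrow\beta M^A+(1-\beta)B^+G^i,&&A'=A-\eta_k^iM^A,&&M^B\leftarrow M^BA(A')^+;\\
k\text{ odd:}&\quad M^B\leftarrow\beta M^B+(1-\beta)G^iA^+,&&B'=B-\eta_k^iM^B,&&M^A\leftarrow(B')^+BM^A.
\end{aligned}$$
Let $\Pi_k$ be $\Pi^A$ for even $k$ and $\Pi^B$ for odd $k$, evaluated at $W_k$. With $D_{-2}=B_0M_0^A$ and $D_{-1}=M_0^BA_0$, the iteration becomes
$$D_k=\Pi_k\big(\beta D_{k-2}+(1-\beta)G_k\big),\qquad W_{k+1}^i=W_k^i-\eta_k^iD_k^i .\tag{2}$$

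### 3.2 Step Sizes and Initialization

Put $b=\beta/(1-\beta)$.

**Assumption 2.** The steps $\eta_k^i$ are independent and uniform on $\mathcal I=[(1-\zeta)\eta,(1+\zeta)\eta]$, where $\eta,\zeta>0$ and
$$a:=1-\zeta-b\zeta^2-\tfrac12\eta L(1+\zeta)^2>0 .$$
Independently of the steps, $z=(B_0,A_0)\sim\mathcal N(\bar z,s^2I)$ for arbitrary $\bar z$ and $s>0$. The initial momenta are either zero or independent of all these with i.i.d. $\mathcal N(0,s^2)$ entries.

For every $\beta<1$ and $\eta<2/L$, all sufficiently small $\zeta$ are admissible. The center $\bar z$ may be the usual LoRA initialization with $B=0$. We measure progress by
$$\Phi_k=f(W_k)+\tfrac12\eta b\big(\|D_{k-1}\|^2+\|D_{k-2}\|^2\big),\qquad\gamma_k=\Phi_k-\Phi_{k+1}.$$
For zero initial momenta, $\Phi_0=f(W_0)$.

**Lemma 1.** For any steps in $\mathcal I$, as long as the iterates lie in $\mathcal M$,
$$\gamma_k\ge\eta\Big(a\|D_k\|^2+\frac b4\|D_k-D_{k-2}\|^2\Big),\qquad g_{k+1}^2\le\frac{9+4b}{a\eta}(\gamma_k+\gamma_{k+1}).\tag{3}$$
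If $k\ge2$ and $g_k^2\ge\nu f(W_k)$ with $0<\nu\le L$, then
$$\Phi_{k+1}\le\big(1+a(1-\beta)\eta\nu/9\big)^{-1}\Phi_{k-2}.\tag{4}$$

## 4 Theoretical Analysis

Assumptions 1 and 2 are in force throughout. A *constant* depends only on $P,d,c,r,\mu,L,\eta,\zeta,\beta$. In particular, it does not depend on $X_\star$, $\bar z$ or $s$. These enter through
$$\Lambda=\log\big(2+\|X_\star\|+\|\bar z\|+s+1/s\big).$$

### 4.1 Global Linear Convergence

**Theorem 1.** In the network model, suppose that the rows of $X_\star^1,\dots,X_\star^P$ together span a space of dimension at most $r$. There is a constant $\rho>0$ such that, for every integer $k\ge\max\{12,\Lambda\}$, with probability at least $1-e^{-k}$,
$$\frac\mu2\sum_i\|B_k^iA_k^i-X_\star^i\|^2\le f(W_k)\le\Phi_k\le e^{-\rho k}\Phi_0 .\tag{5}$$
Moreover, whenever $\Phi_k\le\mu^2\sigma_\star^2/(32L)$,
$$\Phi_{k+3}\le\big(1+a(1-\beta)\eta\mu/9\big)^{-1}\Phi_k.\tag{6}$$

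The row condition includes the common target of [1], with exact or overestimated rank. The ratio $L/\mu$ is unrestricted, so the adapters may be strongly coupled. Neither the rate in (5) nor the time from which it holds involves $\sigma_\star$ or $\kappa$.

The value of $\rho$ given by our proof is very small and deteriorates at least exponentially with the dimension. The rate (6) is dimension-free. For $\eta=1/L$ and $\zeta=\sqrt{1-\beta}/10$ we have $a>1/4$, so the final phase gains a factor $\varepsilon$ in $O\big(\frac{L}{(1-\beta)\mu}\log\frac1\varepsilon\big)$ steps.

### 4.2 Curvature along the Trajectory

In the counterexample of Section 2, the full gradient is much larger than both the projected gradient and the smallest singular value. We measure this by
$$\chi(W)=\max_i\frac{\big(\|G^i\|_2-3Ng(W)\big)_+}{\sigma_r(W^i)} .$$

**Theorem 2.** For any $\mathcal A$ satisfying Assumption 1, almost surely all iterates lie in $\mathcal M$. There are constants $\theta,K>0$ such that, for all $T\ge1$,
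$$\mathbb E\prod_{k<T}(1+\chi_k)^\theta\le e^{K(T+\Lambda)} .$$

The proof compares two estimates for the derivative of $W_k$ in $z$. Since $W_k$ is a rational function of degree $e^{O(k)}$, this derivative typically grows at most exponentially. On the other hand, a large $\chi_k$ forces one of its exterior powers to expand, and the random steps make later cancellation unlikely.

### 4.3 Independent Targets and Matrix Sensing

The response model behind [1, 3] gives each adapter its own target of rank $r$. For generic targets and $c\ge Pr$, the row spaces are independent.

**Theorem 3.** If $\beta>0$, take the initial momenta Gaussian. Suppose that one of the following holds.

1. In the network model, the stacked target has rank $Pr$, and for all nonzero $(w_1,\dots,w_P)\in\mathbb R^{Pd}$,
$$\Big\|\sum_iC_iw_i\Big\|^2>\frac12\sum_i\|C_iw_i\|^2.\tag{7}$$
2. $P=1$, $\mathcal A$ is a general linear map, and $L/\mu<1+2\sqrt{r/r_\star}$.

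Then almost surely $W_k\to X_\star$, and (6) holds for all large $k$.

Condition (7) follows from (1) when $P>2(1+\delta)/(1-\delta)$. If $C_i^\top C_i=I$, it allows all cross terms of norm below $1/(2(P-1))$, whereas (1) requires order $P^{-2}$. Case 2 is the RIP condition $\delta_{r+r_\star}<1/(1+\sqrt{r_\star/r})$, above which spurious local minima can occur [8]. Unlike Theorem 1, Theorem 3 does not bound the time at which (6) begins.

**Proposition 1.** (a) Theorem 3 fails if $1/2$ in (7) is replaced by any smaller number. (b) For every $\beta\in[0,1)$ and every constant step $\eta>2/L$, the solution can be an unstable fixed point of (2).

## 5 Conclusion

With slightly randomized steps and initialization, AltLoRA with momentum converges globally on its network model at a linear rate that is uniform in the target. Full column rank replaces near-isometry and incoherence. We have not obtained polynomial dependence of $1/\rho$ on the dimension. Exactly constant steps and the second-moment variant AltLoRA+ are also not covered.

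## A Related Work

**Scaled gradient descent.** Rates independent of $\kappa$ are known from spectral or local initialization [3, 4, 9, 10]. Random initialization has been analyzed for matrix factorization and related isometric losses [11, 12], for rank-one alternating least squares [13], and for a damped symmetric method [5]. For LoRA-Pro, [14] proves convergence to stationarity assuming a lower bound on the factors.

**Rank collapse and saddles.** Rank-deficient false limits are studied in [6, 7]. The paper [6] excludes those of rank $r-1$ for positive semidefinite matrix approximation. Avoidance of smooth strict saddles is established in [15, 16], and Appendix C.4 adapts the usual cone argument. Random step sizes are used to obtain convergence in [17, 18]. The landscape threshold in Theorem 3(2) is due to Zhang and to McRae and Zhang; see [8].

**Proof techniques.** Bounding derivative growth from below by averaging over a parameter is in the spirit of Herman [19]. Bounding it from above by algebraic degree is in the spirit of Gromov [20]. We also use the Weingarten map of $\mathcal M$ [21] and the Łojasiewicz finite-length argument [22].

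## B Proof for Section 3

*Proof of Lemma 1.* Rearranging (2) gives
$$\Pi_kG_k=D_k+b\,\Pi_k(D_k-D_{k-2}).\tag{8}$$
Fix a block and write $D=D_k^i$, $D^\circ=D_{k-2}^i$ and $\eta_k^i=\eta(1+u)$, so that $|u|\le\zeta$. By (8), $\langle G_k^i,D\rangle=\|D\|^2+b\langle D-D^\circ,D\rangle$. Each block of the step has rank at most $r$. Hence $\Phi_{k+1}-\Phi_k$ is at most the sum over blocks of
$$\begin{aligned}
&-\eta(1+u)\langle G_k^i,D\rangle+\tfrac12L\eta^2(1+u)^2\|D\|^2+\tfrac12\eta b(\|D\|^2-\|D^\circ\|^2)\\
&\quad=-\eta\big[1+u-\tfrac12\eta L(1+u)^2\big]\|D\|^2-\eta ub\langle D-D^\circ,D\rangle-\tfrac12\eta b\|D-D^\circ\|^2 .
\end{aligned}$$
The inequality $|u\langle D-D^\circ,D\rangle|\le\zeta^2\|D\|^2+\frac14\|D-D^\circ\|^2$ gives the first part of (3).

The two projections at $W_{k+1}$ are $\Pi_k$ and $\Pi_{k+1}$, because step $k$ fixes one factor. On the range of $\Pi_k$, the compression of $\mathcal A^*\mathcal A$ has norm at most $L$, and $\eta L(1+\zeta)\le2$. So (8) bounds both $\|\Pi_kG_k\|$ and $\|\Pi_kG_{k+1}\|$ by $3\|D_k\|+b\|D_k-D_{k-2}\|$. By Cauchy–Schwarz, the square of this is at most $(9/a+4b)\gamma_k/\eta$. Using this at $k$ and $k+1$, with $a\le1$, proves the second part.

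Finally, $\eta\nu\le2$ gives
$$\Phi_{k+1}\le\Phi_k\le\frac{g_k^2}\nu+\frac b{2a}(\gamma_{k-1}+\gamma_{k-2})\le\frac{9+5b}{a\eta\nu}(\Phi_{k-2}-\Phi_{k+1}).$$
Since $9+5b\le9/(1-\beta)$, (4) follows. ∎

## C Proofs for Section 4

### C.1 Set Up and Useful Lemmas

The positive constants $K,\theta$ may change from line to line. For a random variable $Y$ and $t\ge1$, write $Y\preccurlyeq t$ if $\mathbb Ee^{\theta Y}\le e^{Kt}$. By Hölder's inequality, this property is preserved by sums of a constant number of terms and by positive constant multiples. For a polynomial $Q$, let $[Q]$ be the largest norm of a coefficient.

**Lemma 2.** Let $Q\neq0$ be a polynomial with values in a Euclidean space, whose degree and number of variables are bounded by constants. Let $h$ have independent coordinates, each standard normal or uniform on $\mathcal I$. Then $\log([Q]/\|Q(h)\|)\preccurlyeq1$, uniformly in $Q$.

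*Proof.* By projecting onto the largest coefficient, we may assume that $Q$ is scalar. In one variable, write $Q=\alpha\prod_l(h-\lambda_l)$, so that $[Q]\le|\alpha|\prod_l(1+|\lambda_l|)$. Uniformly in $\lambda\in\mathbb C$,
$$\mathbb E\Big(\frac{1+|\lambda|}{|h-\lambda|}\Big)^{1/2}\le1+\mathbb E\Big(\frac{1+|h|}{|h-\lambda|}\Big)^{1/2}\le K,$$
because $\mathbb E|h|<\infty$ and $(1+|h|)$ times the density is bounded. Hölder's inequality proves this case.

In $m$ variables, write $Q=\sum_eQ_e(h')h_m^e$ and choose $e$ with $[Q_e]=[Q]$. Then
$$\log\frac{[Q]}{|Q(h)|}=\log\frac{[Q_e]}{|Q_e(h')|}+\log\frac{|Q_e(h')|}{|Q(h)|}.$$
Apply induction to the first term, and the one-variable case, given $h'$, to the second. ∎

Let $S_i(W)$ have $i$-th block $P_U^iG^i+G^iP_V^i$ and all other blocks zero. Let $\mathcal T_i$ be its derivative along $\mathcal M$. It acts on exterior products of tangent vectors by
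$$\mathcal T_i\cdot(v_1\wedge\dots\wedge v_j)=\sum_{l\le j}v_1\wedge\dots\wedge\mathcal T_iv_l\wedge\dots\wedge v_j .$$

**Lemma 3.** Let $v_1,\dots,v_N$ be any basis of $T_W\mathcal M$. Put $\omega^j=v_1\wedge\dots\wedge v_j$ and $\Gamma^j=\max_i\|\mathcal T_i\cdot\omega^j\|/\|\omega^j\|$. Then $\chi(W)\le N(2\max_j\Gamma^j+3L)$.

*Proof.* Gram–Schmidt does not change the $\Gamma^j$, so assume that the basis is orthonormal. Let $\Gamma=\max_j\Gamma^j$. The coordinate of $\mathcal T_i\cdot\omega^j$ along $\omega^j$ is $\sum_{l\le j}\langle v_l,\mathcal T_iv_l\rangle$. For $m>j$, its coordinate along $\omega^{j-1}\wedge v_m$ is $\langle v_m,\mathcal T_iv_j\rangle$. Therefore
$$|\langle v_m,\mathcal T_iv_j\rangle|\le2\Gamma\qquad(m\ge j).\tag{9}$$

Fix $i$, drop the block index, and put $\sigma=\sigma_r(W)$. Along a tangent vector $\xi$, the derivative of $P_U$ is $(I-P_U)\xi W^+$ plus its transpose. That of $P_V$ is $W^+\xi(I-P_V)$ plus its transpose. Both have operator norm at most $\|\xi\|/\sigma$.

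Let $G_\perp=(I-P_U)G(I-P_V)$, so that $\|G-G_\perp\|\le g$. The product rule gives $\mathcal T_i=\mathcal K+\mathcal E$, where
$$\langle\xi',\mathcal K\xi\rangle=\langle G_\perp,\ \xi W^+\xi'+\xi'W^+\xi\rangle,\qquad\|\mathcal E\|_2\le 2g/\sigma+3L .$$
The term $2g/\sigma$ accounts for $G-G_\perp$. The term $3L$ accounts for the derivative of $G$: a tangent tuple is an orthogonal sum of two tuples with blocks of rank at most $r$, so $\|\mathcal A\xi\|\le\sqrt{2L}\|\xi\|$, and each of the two projections of $\mathcal A^*\mathcal A\xi$ has norm at most $\sqrt2L\|\xi\|$.

The operator $\mathcal K$ is symmetric. By (9), *all* its entries are therefore at most $2\Gamma+\|\mathcal E\|_2$ in absolute value, and $\|\mathcal K\|_2\le N(2\Gamma+3L+2g/\sigma)$.

If $G_\perp\neq0$, let $(x,y)$ be its top singular pair and $(u,v)$ the $r$-th singular pair of $W$. Taking $\xi=xv^\top$ and $\xi'=uy^\top$ gives $\|\mathcal K\|_2\ge\|G_\perp\|_2/\sigma$. Thus in all cases $\|\mathcal K\|_2\ge(\|G\|_2-g)/\sigma$. Combine the two bounds and use $2N+1\le3N$. ∎

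### C.2 Proof of Theorem 2

Let $\mathcal F_k$ be generated by the initial state and the steps before time $k$.

**Step 1: Rational structure.** Let $\Delta(W)=\prod_i\mathsf e_r(W^iW^{i\top})$, where $\mathsf e_l$ is the sum of the principal $l\times l$ minors. On tuples with blocks of rank at most $r$, this polynomial is positive on $\mathcal M$ and zero elsewhere.

For a block of rank $r$, put $p(t)=\prod_{l\le r}(t-\sigma_l^2)$. Its coefficients are $\pm\mathsf e_l(WW^\top)$, and $P_U=I-p(WW^\top)/p(0)$. The same formula with $W^\top W$ gives $P_V$. Hence (2) is a rational map of $(W_k,D_{k-1},D_{k-2})$ and the steps, with denominator $\Delta_k$ and degree bounded by a constant.

**Step 2: Lower bounds at early times.** Select $N$ coordinates of $z$: all entries of the $A_0^i$, and the entries of the $B_0^i$ below row $r$. Let $v_{k,1},\dots,v_{k,N}$ be the derivatives of $W_k$ in these coordinates, with the steps and initial momenta fixed. Put $\omega_k^j=v_{k,1}\wedge\dots\wedge v_{k,j}$.

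The $v_{0,l}$ are independent if each $A_0^i$ has full rank and the top $r\times r$ block of each $B_0^i$ is invertible. So $\omega_0^j$ and $\Delta_0$ are fixed nonzero polynomials in $z$. Substituting $z=\bar z+sh$ multiplies their top-degree coefficients by a power of $s$. Lemma 2 gives $-\log\|\omega_0^j\|\preccurlyeq\Lambda$ and $-\log\Delta_0\preccurlyeq\Lambda$.

Given $\mathcal F_k$, both $W_{k+1}$ and $v_{k+1,l}$ are affine in $(\eta_k^i)_i$. Thus $\Delta_{k+1}$ and $\omega_{k+1}^j$ are polynomials in these steps, with constant terms $\Delta_k$ and $\omega_k^j$. By induction and Lemma 2, almost surely $W_k\in\mathcal M$ and $(v_{k,l})_l$ is a basis of $T_{W_k}\mathcal M$ for every $k$. We also obtain
$$-\log\Delta_k\preccurlyeq\Lambda,\qquad-\log\|\omega_k^j\|\preccurlyeq\Lambda\qquad(0\le k\le3).\tag{10}$$

**Step 3: Upper bounds at all times.** Lemma 1 gives $\|W_k\|\le\|X_\star\|+\sqrt{2\Phi_0/\mu}$, and $\mathbb E\Phi_0\le e^{K\Lambda}$. Hence $\log(1+\|W_k\|^2)\preccurlyeq\Lambda$, uniformly in $k$.

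Let $w(t)$ be an entry of $W_k$ as a function of one coordinate $t$ of $z$, with all other random variables fixed. By Step 1 it is rational of degree at most $K^{k+1}$. Unless it is constant, it takes each value at most $K^{k+1}$ times. The density of $t$ is at most $1/s$, so
$$\mathbb E\frac{|w'|}{1+w^2}\le\frac1s\int_{\mathbb R}|(\arctan w)'|\,dt\le\frac{\pi K^{k+1}}s .$$
Together with the bound on $\|W_k\|$, this yields $\log(1+|w'|)\preccurlyeq k+\Lambda$. Consequently
$$\log\Delta_k\preccurlyeq\Lambda,\qquad\log\|\omega_k^j\|\preccurlyeq k+\Lambda.\tag{11}$$

**Step 4: Four steps separate the gradient from the momentum.** Condition on $\mathcal F_k$. Regard $h=(\eta_{k+l}^i)_{0\le l\le3,\,i\le P}$ as a free variable in $\mathbb R^{4P}$, with coordinate derivatives $\partial_{l,i}$. The iteration is smooth near $h=0$, where $W_{k+l}=W_k$ for $l\le4$. At $h=0$, (2) gives
$$D_{k+l+2}-\beta D_{k+l}=(1-\beta)\Pi_{k+l}G_k\qquad(l=0,1),$$
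and $\partial_{l,i}W_{k+4}$ is $-D_{k+l}^i$ in block $i$ and zero elsewhere. Put $\partial_i=\partial_{2,i}+\partial_{3,i}-\beta\partial_{0,i}-\beta\partial_{1,i}$. Then
$$\partial_iW_{k+4}\big|_{h=0}=-(1-\beta)S_i(W_k).$$
This identity holds for all nearby $z$. Differentiating it in $z$ gives
$$\omega_{k+4}^j\big|_{h=0}=\omega_k^j,\qquad\partial_i\,\omega_{k+4}^j\big|_{h=0}=-(1-\beta)\,\mathcal T_i\cdot\omega_k^j.\tag{12}$$

**Step 5: Clearing denominators.** Let $y_k$ collect $W_k,D_{k-1},D_{k-2}$ and their $N$ selected derivatives. By Step 1, $\Delta_k^2y_{k+1}$ is a polynomial in $y_k$ and $(\eta_k^i)_i$. Let the constant $n_0$ bound its degree and that of $\Delta^2$. Define
$$q_1=1,\qquad q_{l+1}=q_l^{n_0}(\Delta_{k+l}/\Delta_k)^2\quad(l=1,2,3).$$
By induction, $q_l$ and $q_ly_{k+l}$ are polynomials in $h$ of bounded degree. So are $q=q_4^N$ and $Q=q\,\omega_{k+4}^j$. Moreover,
$$q(h)=\prod_{l=1}^3(\Delta_{k+l}/\Delta_k)^{p_l},\qquad q(0)=1,$$
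with positive constants $p_l$ that do not depend on $k$.

The value and first derivatives of $Q/q$ at zero have norm at most $K[Q][q]$. By (12), $(1+\Gamma_k^j)\|\omega_k^j\|\le K[Q][q]$. Now let $h$ be the actual random steps, and put
$$Y_k=\log\frac{[Q]}{\|Q(h)\|}+\log\frac{[q]}{q(h)} .$$
Since $\|Q(h)\|=q(h)\|\omega_{k+4}^j\|$, we obtain
$$\log(1+\Gamma_k^j)\le K+Y_k+\log\frac{\|\omega_{k+4}^j\|}{\|\omega_k^j\|}+2\sum_{l=1}^3p_l\log\frac{\Delta_{k+l}}{\Delta_k}.\tag{13}$$

**Step 6: Summation.** The variable $Y_k$ is $\mathcal F_{k+4}$-measurable, and Lemma 2 gives $\mathbb E[e^{\theta Y_k}\mid\mathcal F_k]\le K$. Iterating this within each residue class modulo 4 shows that $\sum_{k<T}Y_k\preccurlyeq T$.

The last two terms of (13) telescope when summed over $k<T$. They leave a constant number of boundary terms, each covered by (10) or (11). Hence $\sum_{k<T}\log(1+\Gamma_k^j)\preccurlyeq T+\Lambda$ for every $j$. Lemma 3 gives $\log(1+\chi_k)\le K+\sum_j\log(1+\Gamma_k^j)$, which completes the proof. ∎

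By Markov's inequality, there is a constant $K_1$ such that
$$\mathbb P\Big(\sum_{k<T}\log(1+\chi_k)>K_1T\Big)\le e^{-T}\qquad(T\ge\Lambda).\tag{14}$$

### C.3 Proof of Theorem 1

The next lemma replaces the gradient dominance claim of [1].

**Lemma 4.** Under the hypotheses of Theorem 1, $f\le K(1+\chi)^2g^2$ everywhere on $\mathcal M$.

*Proof.* Choose an $r$-dimensional space $\mathcal V$ containing all target rows, and let $R$ project onto $\mathcal V^\perp$. Then $GR=HWR$, so
$$\mu\|WR\|^2\le\langle G,WR\rangle=\langle\Pi^AG,WR\rangle\le g\|WR\| .$$
Thus $\|WR\|\le g/\mu$ and $\|GR\|\le Lg/\mu$. The row space of $W^i$ has the same dimension as $\mathcal V$. Expressing the sine of their largest principal angle in two ways gives
$$\|(I-R)(I-P_V^i)\|_2=\|P_V^iR\|_2=\|(W^i)^+W^iR\|_2\le\frac g{\mu\,\sigma_r(W^i)} .$$
Decompose $G^i=G^iP_V^i+G^iR(I-P_V^i)+G^i(I-R)(I-P_V^i)$ to get
$$\|G^i\|_2\le g\Big(1+\frac L\mu+\frac{\|G^i\|_2}{\mu\,\sigma_r(W^i)}\Big).$$
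By the definition of $\chi$, either $\|G^i\|_2\le6Ng$ or $\|G^i\|_2/\sigma_r(W^i)\le2\chi$. In both cases $\|G^i\|_2\le K(1+\chi)g$. Finally, $\|G\|^2=\|HE\|^2\ge2\mu f$. ∎

**Lemma 5.** Under Assumption 1, if $W\in\mathcal M$ and $f\le\mu^2\sigma_\star^2/(32L)$, then $g^2\ge\mu f$.

*Proof.* In each block, the normal part of $E$ is
$$E_\perp=-(I-P_U)X_\star(I-P_V)=-(I-P_U)EX_\star^+E(I-P_V).$$
So its blocks have rank at most $r_\star$, and $\|E_\perp\|\le\|E\|^2/\sigma_\star$. Using $\|E\|^2\le2f/\mu$,
$$2f=\langle G,E\rangle\le g\|E\|+\sqrt{2fL}\,\|E_\perp\|\le g\sqrt{2f/\mu}+f/2 .$$
Hence $g^2\ge9\mu f/8$. ∎

Now let $T\ge\max\{12,\Lambda\}$. Outside the event in (14), at least $T/2$ indices $k<T$ satisfy $\log(1+\chi_k)\le2K_1$. By Lemma 4, these indices satisfy $g_k^2\ge\nu f(W_k)$ for a constant $\nu\in(0,L]$. At least $T/3$ of them have $k\ge2$, and at least $T/9$ of those lie in one residue class modulo 3. Applying (4) at these indices, and monotonicity of $\Phi$ elsewhere, gives
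$$\Phi_T\le\big(1+a(1-\beta)\eta\nu/9\big)^{-T/9}\Phi_0 .$$
This proves (5). For (6), apply Lemma 5 and (4) at index $k+2$. That argument uses neither the network model nor the row condition. ∎

### C.4 Proof of Theorem 3

Here constants may also depend on the limit point. By Lemma 1, $W_k$ is bounded, $D_k\to0$ and $g_k\to0$. By (14) and Borel–Cantelli, almost surely some subsequence with bounded $\chi_k$ converges to a point $\bar W$.

At $\bar W$, every block of rank $r$ satisfies $W^{i\top}G^i=0$ and $G^iW^{i\top}=0$. Every block of smaller rank has $G^i=0$, because $\|G_k^i\|_2\le3Ng_k+\chi_k\sigma_r(W_k^i)$. Also $\Phi_k\downarrow f(\bar W)$. It therefore suffices to show that the event $\bar W\ne X_\star$ has probability zero. We work on this event.

**Step 1: $\bar W\in\mathcal M$.** In case 2, a rank deficiency gives $G=0$ and hence $2f=\langle G,E\rangle=0$, a contradiction.

In case 1, let $J$ be the set of deficient blocks. Let $\mathcal Y$ be the orthogonal complement of the rows of all $X_\star^i$ with $i\notin J$. For $y\in\mathcal Y$,
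$$\langle Ey,HEy\rangle=\sum_{i\notin J}\langle\bar W^iy,G^iy\rangle=0,$$
so $Ey=0$. For $j\in J$, the matrices $\bar W^j$ and $X_\star^j$ thus agree on $\mathcal Y$. Independence of the row spaces gives $X_\star^j$ rank $r$ on $\mathcal Y$. Hence $J$ is empty.

**Step 2: $\bar W$ is a strict saddle.** Suppose that the Hessian of $f(BA)$ is positive semidefinite at some factorization of $\bar W$. In a block with $G^i\neq0$, let $(x,y)$ be the top singular pair of $G^i$ and $(u,v)$ the $r$-th singular pair of $\bar W^i$. The second derivative along $\big((I-txu^\top)B^i,\ A^i(I+tvy^\top)\big)$ gives
$$\|G^i\|_2\le\tfrac12\sigma_r(\bar W^i)\,\|\mathcal A(uy^\top-xv^\top)\|^2,\tag{15}$$
where the argument of $\mathcal A$ is placed in block $i$.

In case 1, multiply $B^i$ and $X_\star^i$ by $(C_i^\top C_i)^{1/2}$. This change of variables preserves stationarity and the signature of the Hessian, so in this step we may assume $C_i^\top C_i=I$. Then (7) reads $H\succ I/2$, and (15) reads $\|G^i\|_2\le\sigma_r(\bar W^i)$. Thus $\bar W^i$ is a best rank-$r$ approximation of $\bar W^i-G^i$. Comparing it with $X_\star^i$ gives $\|G^i\|^2\le\|E^i-G^i\|^2$. Summing over $i$ yields $2\langle E,HE\rangle\le\|E\|^2$, a contradiction.

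Case 2 follows from [8, Theorem 2], and we include a short derivation. Project the columns of $G$ onto $\mathcal U=\operatorname{col}\bar W+\operatorname{col}X_\star$ to obtain $\hat G$. On matrices with columns in $\mathcal U$, the compression of $\mathcal A^*\mathcal A$ has spectrum in $[\mu,L]$ and maps $E$ to $\hat G$. Hence $\hat G\neq0$, and with $t=(\mu^{-1}+L^{-1})/2$,
$$\|\bar W-t\hat G-X_\star\|\le\tfrac12(\mu^{-1}-L^{-1})\|\hat G\| .$$
The matrix $\hat G$ has rank at most $r_\star$, and its row and column spaces are orthogonal to those of $\bar W$. Also $t\ge1/L$, and (15) gives $\sigma_r(\bar W)\ge\|\hat G\|_2/L$. By Eckart–Young, the square of the left side is at least
$$\frac{(r-r_\star)\|\hat G\|_2^2+\|\hat G\|^2}{L^2}\ge\frac{r\,\|\hat G\|^2}{r_\star L^2}.$$
This forces $L/\mu\ge1+2\sqrt{r/r_\star}$, a contradiction.

**Step 3: The state converges.** The Łojasiewicz inequality for the analytic function $f|_{\mathcal M}$ gives $|f-f(\bar W)|^\vartheta\le Kg$ near $\bar W$, for some $\vartheta\in[1/2,1)$. Put $\phi_k=\Phi_k-f(\bar W)$ and $\tau_k=\sqrt{\gamma_k}$. For large $k$ with $W_k$ in this neighborhood, (3) gives $\phi_k^\vartheta\le K(\tau_{k-2}+\tau_{k-1}+\tau_k)$. Concavity gives $(1-\vartheta)\tau_k^2\le\phi_k^\vartheta(\phi_k^{1-\vartheta}-\phi_{k+1}^{1-\vartheta})$. Therefore
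$$\tau_k\le\tfrac14(\tau_{k-2}+\tau_{k-1}+\tau_k)+K(\phi_k^{1-\vartheta}-\phi_{k+1}^{1-\vartheta}).$$
Sum from a late index $k_0$ of the subsequence, and use $\|W_{k+1}-W_k\|\le K\tau_k$. The path length up to the first exit from the neighborhood is at most $K(\tau_{k_0-2}+\tau_{k_0-1}+\phi_{k_0}^{1-\vartheta})$, which tends to zero. So there is no exit, and $W_k\to\bar W$ with finite length.

Since $B^+=AW^+$, in each block $\|A_{k+1}-A_k\|\le K\|A_k\|\|W_{k+1}-W_k\|$ for large $k$. The analogous bound holds for $B$. Thus the factors converge, and the state $x_k=(B,A,M^A,M^B)$ tends to a point $\bar x=(\bar B,\bar A,0,0)$ with full-rank factors. If $\beta=0$, we omit the momenta from the state.

**Step 4: The trapped states form a null set.** Define
$$\Psi(x)=f(BA)+\tfrac12\eta b\big(\|BM^A\|^2+\|M^BA\|^2\big).$$
Let $F_h$, for $h\in\mathcal I^{2P}$, be an even step followed by an odd step. It is smooth near $\bar x$ and fixes $\bar x$. There, $\|\nabla\Psi\|$ is comparable to $g$ plus the norm of the momenta, and $g$ is Lipschitz.

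Apply (3) with $x$ as the initial state, noting that $\Psi(x)=\Phi_0$ and $\Psi(F_hx)\le\Phi_2$. Together with the update formulas, this gives, uniformly in $h$,
$$\Psi(F_hx)\le\Psi(x)-K^{-1}\|\nabla\Psi(x)\|^2,\qquad\|F_hx-x\|\le K\|\nabla\Psi(x)\| .$$
Let $J_h=DF_h(\bar x)$, and let $\mathcal Q$ be the Hessian quadratic form of $\Psi$ at $\bar x$. Write $v=v_0+v_1$, with $v_0$ in the kernel of the Hessian and $v_1$ orthogonal to it. Expanding the two inequalities at $\bar x$ gives, for some $\alpha>0$,
$$\mathcal Q(J_hv)\le\mathcal Q(v)-2\alpha\|v_1\|^2,\qquad\|J_hv-v\|\le K\|v_1\| .$$
Choose $\tau>0$ with $\tau|\mathcal Q(v)|\le\alpha\|v_1\|^2$, and put $\mathcal R(v)=-\mathcal Q(v)-\epsilon\|v_0\|^2$. Then
$$\mathcal R(J_hv)-(1+\tau)\mathcal R(v)\ge(\alpha-\epsilon K^2)\|v_1\|^2-2\epsilon K\|v_0\|\|v_1\|+\tau\epsilon\|v_0\|^2 .$$
For small $\epsilon>0$ the right side is positive definite. Hence, on a small open ball $O$ around $\bar x$,
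$$\mathcal R(F_hx-F_hx')\ge(1+\tau)\mathcal R(x-x')\qquad\text{for all }h .$$

Fix the schedule and an even starting time. Two orbits that stay in $O$ forever must satisfy $\mathcal R(x-x')\le0$. By Step 2, the Hessian has an eigenvector $v$ with $\mathcal R(v)>0$. The Borel set of states trapped in $O$ meets each line parallel to $v$ at most once, so it is null. Countably many such balls cover all the full-rank strict saddles.

**Step 5: Null sets are avoided.** Given the current state, the Jacobian determinant of one step is a rational function of the step sizes. At zero steps it equals a power of $\beta$, or $1$ if $\beta=0$. It is therefore almost surely nonzero. By Fubini, for almost every schedule, each map $x_0\mapsto x_k$ is a local diffeomorphism at almost every $x_0$. Thus $x_k$ has a density conditionally on the whole schedule.

Almost surely, the iterates avoid the countably many null sets of Step 4. On the event $\bar W\ne X_\star$, Step 3 places them in one of these sets. That event therefore has probability zero. ∎

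### C.5 Proof of Proposition 1

(a) Take $r=1$, $d=2$ with orthonormal basis $u,x$, and $c=P+3$. Let $P=3m$, and split the blocks into three groups of size $m$, indexed by $j\in\mathbb Z/3$. Let $J=\mathbf 1\mathbf 1^\top/m$ and $0<\gamma<1<\alpha$, and define
$$H_0=\begin{pmatrix}\alpha&\alpha\\\alpha&\alpha+\gamma\end{pmatrix}\otimes J+\begin{pmatrix}b_1&0\\0&b_2\end{pmatrix}\otimes(I-J),\qquad b_1=\frac{m-\alpha}{m-1},\quad b_2=\frac{m-\alpha-\gamma}{m-1}.$$
Let $H$ consist of three copies of $H_0$. The $j$-th copy acts on the $u$-coordinates of group $j+1$ and the $x$-coordinates of group $j$. All diagonal blocks $H_{ii}$ equal $I_2$. Letting $m\to\infty$, then $\alpha\to\infty$, then $\gamma\to1$ makes $\lambda_{\min}(H)\to1/2$. Take $[C_1,\dots,C_P]=H^{1/2}$.

In group $j$, set $X_\star^i=xe_{j+1}^\top$ and $\bar W^i=ue_j^\top$. Then $G^i=-\gamma xe_{j+1}^\top$, so $\bar W$ is stationary with positive loss. Use the chart $W^i=(u+s_ix)(e_j+w_i)^\top$. Let $\mathbf s_j,\mathbf t_j\in\mathbb R^m$ collect $s_i$ and $\langle w_i,e_{j+1}\rangle$ over group $j$. The quadratic part of $f$ is
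$$\tfrac12\langle\xi,H\xi\rangle-\gamma\sum_j\langle\mathbf s_j,\mathbf t_j\rangle,\qquad\xi^i=s_ixe_j^\top+uw_i^\top .$$
Under $H$, the vector $\mathbf t_j$ is coupled to no other coordinate of $\xi$. The vector $\mathbf s_j$ is coupled only to the $e_j$-coordinates of the $w_i$ in group $j+1$, and these are not among the $\mathbf t$'s. The form is positive definite in the coordinates other than $\mathbf s,\mathbf t$, and minimizing over them leaves
$$\sum_j\Big[\tfrac12\big\langle\mathbf s_j,(\gamma J+b_2(I-J))\mathbf s_j\big\rangle+\tfrac12\big\langle\mathbf t_j,(\alpha J+b_1(I-J))\mathbf t_j\big\rangle-\gamma\langle\mathbf s_j,\mathbf t_j\rangle\Big].$$
This is positive definite for large $m$, since $\alpha\gamma>\gamma^2$ and $b_1b_2>\gamma^2$. So $\bar W$ is a nondegenerate local minimum on $\mathcal M$. It persists under a small perturbation of the targets that makes their rows independent.

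Start close enough to this minimum, with small momenta. While the iterate stays in a fixed small neighborhood, $\Phi_k\le\Phi_0$ keeps it close to the minimum and keeps the momenta small. By (2), the next step is then too short to leave the neighborhood. The Gaussian initialization gives such starting states positive probability.

(b) For $P=d=c=r=1$ and $H=L$, the recursion (2) is linear in $(E,D)$. Its characteristic polynomial is
$$(\lambda-1)(\lambda^2-\beta)+(1-\beta)\eta L\lambda^2 .$$
At $\lambda=-1$ this equals $(1-\beta)(\eta L-2)>0$, and it tends to $-\infty$ as $\lambda\to-\infty$. So there is a root below $-1$. ∎
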